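\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nonnegative shifts for Quasi-Birth-and-Death processes: Perron roots and number of phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shift technique moves the two central roots of the matrix polynomial of a Quasi-Birth-and-Death (QBD) process and fixes the others, but in general it destroys the nonnegativity of the blocks. We ask which shifts can be realized by nonnegative blocks, and with how many phases. We assume that the doubly infinite process is irreducible, we disregard roots at zero and infinity, and we require stochasticity only up to a scaling. A move of the two roots is possible for every QBD without additional phases if and only if it neither raises their arithmetic mean nor lowers their harmonic mean. When both roots move strictly inward and the original transitions must be retained, we find the exact worst-case number of additional phases. Moving only one root inward requires exactly $2n$ phases in the worst case, for QBDs with $n\ge2$ phases. We also characterize the pairs of nonzero spectra of the matrices $G$ and $R$.
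\end{abstract}

\noindent{\bf Keywords:} Quasi-Birth-and-Death processes, Shift technique, Brauer's theorem, Nonnegative inverse eigenvalue problem

\noindent{\bf AMS Subject Classification:} 15A29, 15B48, 15A24, 60J22.

\section{Introduction}

The analysis of a Quasi-Birth-and-Death (QBD) process with $n$ phases rests on the minimal nonnegative solutions $G$ and $R$ of the equations
\begin{equation}\label{eq:qme}
A_{-1}+A_0X+A_1X^2=X,\qquad X^2A_{-1}+XA_0+A_1=X,
\end{equation}
where the $n\times n$ blocks $A_{-1},A_0,A_1$ are nonnegative and have a stochastic sum \cite{book,lr}. Let $\varphi(z)=z^{-1}A_{-1}+A_0-I+zA_1$, and let $\xi_1,\dots,\xi_{2n}$ be the roots of $\det(z\varphi(z))$, possibly infinite, ordered by increasing modulus. The first $n$ roots are the eigenvalues of $G$, and the others are the reciprocals of the eigenvalues of $R$. The two central roots $x=\xi_n$ and $y=\xi_{n+1}$ are positive. We call them the \emph{Perron roots}.

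The shift technique of He, Meini and Rhee \cite{hmr} modifies the blocks so that a Perron root moves and all the other roots stay where they are. Bini, Latouche and Meini \cite{blm} determined the canonical factorizations after the right, left and double shift. The technique has been extended to matrix Laurent series and to sets of roots in \cite{bm}, and applied to several roots on the unit circle in \cite{lm}. The blocks produced by these transformations have negative entries in general, so that they no longer describe a QBD.

The model for all these results is Brauer's theorem \cite{brauer}: if $Ah=\lambda h$, $h\neq0$, then $A+hf^T$ has the eigenvalues of $A$, with $\lambda$ replaced by $\lambda+f^Th$. A well-known consequence is that the Perron root of a nonnegative matrix can be raised at will, keeping the size, the nonnegativity and the other eigenvalues. This fact is basic in the nonnegative inverse eigenvalue problem \cite{niep}. Its counterpart for QBDs does not seem to have been considered.

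In this paper we ask when the Perron roots $(x,y)$ can be replaced by $(x',y')$ with the blocks remaining nonnegative, and how many phases this takes. We assume that the doubly infinite processes are irreducible, and we disregard roots at $0$ and $\infty$. Since 1 need not remain a root, we require stochasticity only up to a diagonal similarity and a scaling of $z$. Raising the Perron roots of $G$ and $R$ means moving $x$ and $y$ inward, and only such moves can be possible for every QBD. For $x<x'\le y'<y$ the answer is governed by the number
\begin{equation}\label{eq:sigma}
\sigma=\frac{|\log\tau|}{\log(y/x)},\qquad
\tau=\frac{y\,(x'-x)(y'-x)}{x\,(y-x')(y-y')},
\end{equation}
which measures how unbalanced the move is. We prove the following facts.
\begin{enumerate}
\item The move is possible for every QBD without additional phases if and only if $\sigma\le1$. Equivalently, the arithmetic mean of the two roots does not increase and their harmonic mean does not decrease (Theorems \ref{thm:same} and \ref{thm:samesharp}).
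\item The move is possible for every QBD by adding transitions and at most $m$ phases if and only if $\sigma\le m+1$ (Theorem \ref{thm:ext}). If the blocks may be rebuilt from scratch, $\sigma-O(\log\sigma)$ additional phases are still needed in the worst case, as $x'\to x$ with $x<y'<y$ fixed (Theorem \ref{thm:lower}).
\item Every inward move is possible with $2n$ phases. If exactly one root moves, this number is optimal for every $n\ge2$, however small the move (Theorems \ref{thm:2n} and \ref{thm:lower}).
\end{enumerate}
We also solve the inverse eigenvalue problem for the pair $(G,R)$ when the number of phases is free (Theorem \ref{thm:inverse}).

The shifts of \cite{blm} are built from the right Perron vector of $G$ and the left Perron vector of $R$. We use the other two Perron vectors, $v_G$ and $u_R$. Our starting point is the inequality $v_G^TK^{-1}u_R<0$, where $K=A_0-I+A_1G$, which appears in \cite{blm} as an auxiliary property. Three tools come from the theory of a single nonnegative matrix. Theorem \ref{thm:subst} is an analogue of \v Smigoc's substitution of a matrix for a diagonal entry \cite{smigoc}, Theorem \ref{thm:glue} adapts Fiedler's coupling of two matrices through their Perron vectors \cite{fiedler}, and Theorem \ref{thm:inverse} relies on the theorem of Boyle and Handelman \cite{bh}.

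Section \ref{sec:prel} collects definitions and known properties. Section \ref{sec:ext} treats the shifts obtained by adding transitions, and Section \ref{sec:gen} treats general nonnegative shifts. A technical inequality needed for the lower bounds is proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

We write $\rho(\cdot)$ for the spectral radius and $e$ for the vector of all ones. Inequalities between matrices are entrywise.

\subsection{QBD functions}

Let $A(z)=z^{-1}A_{-1}+A_0+zA_1$ have nonnegative $n\times n$ coefficients. We call $\varphi(z)=A(z)-I$ a \emph{QBD function} of order $n$ if the following two conditions hold.

\begin{assumption}\label{a:irr}
The graph on $\mathbb Z\times\{1,\dots,n\}$, with an arc from $(k,i)$ to $(k+l,j)$ whenever $(A_l)_{ij}>0$, is strongly connected.
\end{assumption}

\begin{assumption}\label{a:rho}
There exists $t>0$ such that $\rho(A(t))=1$.
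\end{assumption}

The function is \emph{stochastic} if $A(1)$ is stochastic. In this case Assumption \ref{a:irr} is property A.1 of \cite{blm}, which follows from the standing assumptions of that paper. If $A(t)h=h$ with $h>0$, then $\diag(h)^{-1}\varphi(tz)\diag(h)$ is stochastic, and its roots are those of $\varphi$ divided by $t$. We call it the \emph{normalization of $\varphi$ at $t$}.

Let $G$ and $R$ be the minimal nonnegative solutions of \eqref{eq:qme}, and let $\wh G$ be the matrix $G$ of the QBD function $\varphi(z^{-1})$. In the stochastic case, $G^k$ and $\wh G^k$ contain the probabilities of first passage from level $0$ to level $-k$ and to level $k$, respectively. The next theorem is known for stochastic functions, see \cite[Section 2.2 and Appendix]{blm} and \cite{book,lr}. It carries over to all QBD functions by normalization.

\begin{theorem}\label{thm:known}
Let $\varphi$ be a QBD function, and set $x=\rho(G)$, $y=1/\rho(R)$.
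\begin{enumerate}
\item We have $\varphi(z)=(I-zR)K(I-z^{-1}G)$, where $K=A_0-I+A_1G=A_0-I+RA_{-1}$ and $-K$ is a nonsingular M-matrix. The matrices $R$ and $\wh G$ have the same eigenvalues.
\item We have $0<x\le y<\infty$, and $\rho(A(t))=1$ if and only if $t\in\{x,y\}$. The eigenvalue $x$ of $G$ is simple, has a positive right eigenvector, and exceeds the moduli of the other eigenvalues. The same holds for the eigenvalue $1/y$ of $\wh G$. If $\varphi$ is stochastic and $x=1$, then $G$ is stochastic.
\item Up to a permutation, $G=\left[\begin{smallmatrix}G_a&0\\ *&G_b\end{smallmatrix}\right]$, where $G_a$ is irreducible and $G_b$ is nilpotent or absent. A nonnegative left Perron vector $v$ of $G$ is positive exactly on the index set $\mathcal S_a$ of $G_a$.
\item If $u$ is a nonnegative right Perron vector of $R$, then $v^TK^{-1}u<0$.
\end{enumerate}
\end{theorem}

We call $(x,y)$ the \emph{Perron pair} of $\varphi$, and we associate with it the quantities
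\[
\eta=\frac xy,\quad q=\frac{xy}{x+y},\quad p=\frac1{x+y},\quad w(z)=qz^{-1}+pz,
\]
\begin{equation}\label{eq:d}
d(z)=1-w(z)=\frac{(1-x/z)(1-z/y)}{1+\eta}.
\end{equation}
Thus $-d$ is a QBD function of order 1 with Perron pair $(x,y)$. The symbols $\eta',q',p',w',d'$ refer to the pair $(x',y')$. A prime never denotes a derivative.

\subsection{Nonnegative shifts}

A QBD function $\wt\varphi=\wt A-I$, of any order, is a \emph{nonnegative shift of $\varphi$ to $(x',y')$} if its Perron pair is $(x',y')$, and if the remaining nonzero eigenvalues of its matrices $\wt G$ and $\wt R$ are those of $G$ and $R$, respectively, with the same multiplicities. The following criterion allows us to recognize such shifts.

\begin{theorem}\label{thm:crit}
Let $\wt\varphi$ be a QBD function and let $0<x'\le y'$. Assume that $\rho(\wt A(x'))=\rho(\wt A(y'))=1$ and that $\det\wt\varphi/d'$ is a Laurent polynomial. Then $(x',y')$ is the Perron pair of $\wt\varphi$. If, in addition, $x\le x'\le y'\le y$ and $\det\wt\varphi/d'$ is a constant multiple of $\det\varphi/d$, then $\wt\varphi$ is a nonnegative shift of $\varphi$.
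\end{theorem}

\begin{proof}
By Theorem \ref{thm:known}, both $x'$ and $y'$ are Perron roots of $\wt\varphi$. This proves the first claim if $x'<y'$. If $x'=y'$, this number is a multiple root of $\det\wt\varphi$. Distinct Perron roots are simple, so the two Perron roots coincide. For the second claim, observe that the remaining eigenvalues of $G$ have modulus less than $x\le x'$, while the reciprocals of the remaining eigenvalues of $R$ have modulus greater than $y\ge y'$. In the factorization of $\wt\varphi$ these roots must therefore belong to $\wt G$ and to $\wt R$, respectively.
\end{proof}

Replacing $z$ by $z^{-1}$ preserves nonnegative shifts and turns the pair $(x,y)$ into $(1/y,1/x)$. The number $\tau$ of \eqref{eq:sigma} equals $d'(x)/d'(y)$. Hence this replacement turns $\tau$ into $1/\tau$, and leaves $\eta$ and $\sigma$ unchanged.

\section{Shifting by adding transitions}\label{sec:ext}

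A QBD function $\wt\varphi$ of order $n+m$ is an \emph{extension} of $\varphi$ with $m$ additional phases if $\wt A_l\ge\diag(A_l,0)$ for $l=-1,0,1$. If $\wt\varphi\ne\varphi$, then $\rho(\wt A(t))>\rho(A(t))$ for all $t>0$. Moreover, $\rho(A(t))\ge1$ outside $(x,y)$, since by Assumption \ref{a:irr} it tends to infinity as $t\to0$ and as $t\to\infty$. Hence a proper extension satisfies
\begin{equation}\label{eq:in}
x<x'\le y'<y,
\end{equation}
and we assume \eqref{eq:in} throughout this section.

\subsection{Reduction to one phase}

In view of part 4 of Theorem \ref{thm:known}, we may scale $u$ and $v$ so that $v^TK^{-1}u=-(1+\eta)$. Since $v^TG=xv^T$ and $Ru=y^{-1}u$, we obtain from \eqref{eq:d}
\begin{equation}\label{eq:key}
v^T\varphi(z)^{-1}u=v^T(I-z^{-1}G)^{-1}K^{-1}(I-zR)^{-1}u=-\frac1{d(z)}.
\end{equation}
Seen through $u$ and $v$, every QBD function looks like the scalar function $-d$. Consequently, a shift of $-d$ obtained by adding transitions can be transferred to $\varphi$.

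\begin{theorem}\label{thm:subst}
Let $\psi(z)=\diag(-d(z),-I_m)+\Gamma(z)$ be an extension of $-d$ which is a nonnegative shift of $-d$ to $(x',y')$. Let $\varphi$ be any QBD function with Perron pair $(x,y)$, and define the $(n+m)\times(1+m)$ matrices $U=\diag(u,I_m)$ and $V=\diag(v,I_m)$. Then
\[
\wt\varphi(z)=\diag(\varphi(z),-I_m)+U\Gamma(z)V^T
\]
is an extension of $\varphi$ and a nonnegative shift of $\varphi$ to $(x',y')$.
\end{theorem}

\begin{proof}
The coefficients of $\Gamma$ are nonnegative, hence $\wt A_l\ge\diag(A_l,0)$. Number the phases of $\psi$ from $0$ to $m$. An arc of $\psi$ from phase 0 to an additional phase gives arcs of $\wt\varphi$ leaving the phases in the support of $u$. An arc in the opposite direction gives arcs entering the support of $v$. Thus every new state is accessible from an old state and leads to an old state, and Assumption \ref{a:irr} holds.

Set $\Phi=\diag(\varphi,-I_m)$ and $\Psi=\diag(-d,-I_m)$. By \eqref{eq:key} we have $V^T\Phi^{-1}U=\Psi^{-1}$, so that
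\[
\frac{\det\wt\varphi}{\det\Phi}=\det(I+\Phi^{-1}U\Gamma V^T)=\det(I+\Psi^{-1}\Gamma)=\frac{\det\psi}{\det\Psi}.
\]
Since $\det\psi$ is a constant multiple of $d'$, it follows that $\det\wt\varphi/d'$ is a constant multiple of $\det\varphi/d$.

Let $t\in\{x',y'\}$, take $h>0$ with $\psi(t)h=0$, and set $\wt h=\Phi(t)^{-1}U\Psi(t)h$. As $x<t<y$, we have $d(t)>0$, and the factorization of $\varphi$ gives $\varphi(t)^{-1}\le0$. Hence $\wt h\ge0$. Moreover $V^T\wt h=h$, so that $\wt h\ne0$ and $\wt\varphi(t)\wt h=U\psi(t)h=0$. Since $\wt A(t)$ is irreducible, $\rho(\wt A(t))=1$, and Theorem \ref{thm:crit} applies.
\end{proof}

\subsection{Shift without additional phases}

The function $w'-w=d-d'$ takes the positive values $-d'(x)$ and $-d'(y)$ at $x$ and $y$. Solving these two linear equations for its coefficients, we find that $q'-q$ has the sign of $\tau-\eta$, and that $p'-p$ has the sign of $\eta^{-1}-\tau$. Therefore $\sigma\le1$ is equivalent to $q'\ge q$ and $p'\ge p$, that is, to
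\begin{equation}\label{eq:means}
\frac{2x'y'}{x'+y'}\ge\frac{2xy}{x+y},\qquad \frac{x'+y'}2\le\frac{x+y}2 .
\end{equation}
In this case a correction of rank one is enough, and the new factorization is explicit.

\begin{theorem}\label{thm:same}
Assume \eqref{eq:in} and \eqref{eq:means}. Then the blocks
\[
\wt A_{-1}=A_{-1}+(q'-q)uv^T,\quad \wt A_0=A_0,\quad \wt A_1=A_1+(p'-p)uv^T
\]
define a nonnegative shift $\wt\varphi$ of $\varphi$ to $(x',y')$. It has the factorization $\wt\varphi(z)=(I-z\wt R)\wt K(I-z^{-1}\wt G)$ with
\[
\wt G=G+(x'-x)Q,\quad \wt R=R+\Big(\frac1{y'}-\frac1y\Big)S,\quad \wt K=K+(\kappa-1)SK,
\]
where $Q=-K^{-1}uv^T/(1+\eta)$, $S=-uv^TK^{-1}/(1+\eta)$ and $\kappa=(1+\eta)/(1+\eta')$. The matrices $\wt G$ and $\wt R$ are the minimal nonnegative solutions of the shifted equations \eqref{eq:qme}.
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{thm:subst} with $m=0$ and $\psi=-d'$. The matrices $Q$ and $S$ are nonnegative projectors with $SK=KQ$, $QG=xQ$ and $RS=y^{-1}S$. Since $(I-zR)SK(I-z^{-1}G)=-d(z)uv^T$, we have
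\[
\wt\varphi(z)=(I-zR)\Big(I-S+\frac{d'(z)}{d(z)}S\Big)K(I-z^{-1}G).
\]
By \eqref{eq:d}, the product of the two middle factors equals
\[
\Big(I-S+\frac{1-z/y'}{1-z/y}S\Big)\,\wt K\,\Big(I-Q+\frac{1-x'/z}{1-x/z}Q\Big).
\]
The first factor here, multiplied on the left by $I-zR$, gives $I-z\wt R$. The last one, multiplied on the right by $I-z^{-1}G$, gives $I-z^{-1}\wt G$. This proves the factorization, and so $\wt G$ and $\wt R$ are nonnegative solutions of the shifted equations.

Since $v^T\wt G=x'v^T$, the number $x'$ is an eigenvalue of $\wt G$, as it is of the minimal solution $G_{\min}$. For both matrices the corresponding right eigenvector lies in the kernel of $\wt\varphi(x')$, which is spanned by a vector $h>0$. From $\wt G\ge G_{\min}$ and $(\wt G-G_{\min})h=0$ we get $\wt G=G_{\min}$. The same argument with left eigenvectors applies to $\wt R$.
\end{proof}

We may take $x'=y'=t$ for any $t$ between the harmonic and the arithmetic mean of $x$ and $y$. After normalization at $t$, we find that every positive recurrent or transient QBD shares its $2n-2$ non-Perron roots, up to a common factor, with a null recurrent QBD having the same number of phases.

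\subsection{Shift with additional phases}

Each additional phase enlarges the admissible range of $\sigma$ by exactly one.

\begin{theorem}\label{thm:ext}
Assume \eqref{eq:in}, and let $m\ge0$ be an integer. The following properties are equivalent:
\begin{enumerate}
\item every QBD function with Perron pair $(x,y)$ has an extension, with at most $m$ additional phases, which is a nonnegative shift to $(x',y')$;
\item the scalar function $-d$ has such an extension;
\item $\sigma\le m+1$, that is, $\eta^{m+1}\le\tau\le\eta^{-(m+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Properties 1 and 2 are equivalent by Theorem \ref{thm:subst}.

We prove that 3 implies 2. The case $\sigma\le1$ is covered by Theorem \ref{thm:same}. Otherwise, by decreasing $m$ and replacing $z$ with $z^{-1}$ if necessary, we may assume that $m\ge1$ and $\eta^{m+1}\le\tau<\eta^m$. Choose $\alpha$ and $\gamma$ so that $b(z)=z^m(\alpha+\gamma z)$ agrees with $-d'(z)$ at $x$ and $y$. The numbers $\alpha+\gamma x$ and $\alpha+\gamma y$ are positive, and their ratio $\tau\eta^{-m}$ lies in $[x/y,1)$. Hence $\alpha\ge0$ and $\gamma>0$.

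The function $E=(d'+b)/d$ is a polynomial of degree $m$, with constant term $E_0=q'/q$. For large $|z|$, the function
\[
\frac1{d(z)}=-\frac1{pz\,(1-x/z)(1-y/z)}
\]
is a series in $z^{-1},z^{-2},\dots$ with negative coefficients, and the expansion of $d'/d$ contains no positive power of $z$. Thus the coefficients of $z,\dots,z^m$ in $E$ come from $b/d$ alone, and they are negative. We may write
\[
E(z)=E_0\Big(1-\sum_{k=1}^mf_kz^k\Big),\qquad f_k>0 .
\]
Let $\psi=\diag(-d,-I_m)+\Gamma$, where the rows and columns are numbered from $0$ to $m$ and the nonzero entries of $\Gamma(z)$ are
\[
\Gamma_{k-1,k}=z,\quad \Gamma_{k,1}=f_kz\quad(1\le k\le m),\qquad \Gamma_{m,0}=(\alpha+\gamma z)/E_0 .
\]
Assumption \ref{a:irr} holds, since the level can move in both directions within phase 0 and the cycle $0\to1\to\dots\to m\to0$ visits every phase. This cycle has weight $b/E_0$. The other simple cycles are the loop at 0, of weight $w$, and the cycles $1\to\dots\to k\to1$, of weight $f_kz^k$, which all contain phase 1. Expanding the determinant over disjoint cycles, we obtain
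\[
\det(-\psi)=(dE-b)/E_0=d'/E_0 .
\]
Let $t\in\{x',y'\}$ and $\psi(t)h=0$ with $h\ne0$. Row 0 gives $h_0=th_1/d(t)$. Rows $m,m-1,\dots,2$ then express $h_m,\dots,h_2$ as positive multiples of $h_1$. Hence $h$ may be taken positive, and $\rho(\psi(t)+I)=1$. By Theorem \ref{thm:crit}, $\psi$ is a nonnegative shift of $-d$.

We prove that 2 implies 3. We may assume that the extension has exactly $m$ additional phases. Denote by $A_l$, $G$, $R$ its blocks and minimal solutions, and give the index 0 to the original phase, so that $(A_{-1})_{00}\ge q$ and $(A_1)_{00}\ge p$. Set $\nu_k=(R^k)_{00}$ for $k\ge0$. From $R^k=R^{k-1}A_1+R^kA_0+R^{k+1}A_{-1}$ we get
\begin{equation}\label{eq:super}
\nu_k\ge p\nu_{k-1}+q\nu_{k+1}
\end{equation}
for $k\ge1$. From $G=A_{-1}+(A_0+RA_{-1})G$ we get $G_{00}\ge q+q\nu_1G_{00}$. Since $G_{00}\le\rho(G)=x'$, it follows that $1\ge q/x'+q\nu_1$. Thus \eqref{eq:super} holds also for $k=0$ if we define $\nu_{-1}=xy/x'$.

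Now set $\alpha_k=\nu_{k-1}-x\nu_k$ and $\beta_k=y\nu_k-\nu_{k-1}$. Inequality \eqref{eq:super} may be written both as $\alpha_k\le y\alpha_{k+1}$ and as $\beta_k\ge x\beta_{k+1}$. The characteristic polynomial of $R$ is $\lambda^m(\lambda-1/y')$, hence $\nu_m=y'\nu_{m+1}$. Therefore
\[
\begin{aligned}
x(y-x')/x'&=\alpha_0\le y^{m+1}\alpha_{m+1}=y^{m+1}(y'-x)\,\nu_{m+1},\\
y(x'-x)/x'&=\beta_0\ge x^{m+1}\beta_{m+1}=x^{m+1}(y-y')\,\nu_{m+1}.
\end{aligned}
\]
Eliminating $\nu_{m+1}$ gives $\tau\ge\eta^{m+1}$. Replacing $z$ with $z^{-1}$ gives $1/\tau\ge\eta^{m+1}$.
\end{proof}

For instance, let $(x,y)=(1,2)$ and $(x',y')=(10/9,3/2)$. Then $\tau=1/4$ and $\sigma=2$. For any $\varphi$ with Perron pair $(1,2)$, the construction yields
\[
\wt A(z)=\begin{bmatrix}A(z)&zu\\ zv^T/45&z/15\end{bmatrix}.
\]

\section{General nonnegative shifts}\label{sec:gen}

We now drop the requirement that the original transitions be retained. In particular, it becomes possible to move one Perron root and to keep the other one fixed.

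\subsection{Constructions}

We first show that the Perron root of $G$ is never the smallest one compatible with the other eigenvalues.

\begin{theorem}\label{thm:row}
For every QBD function, the block $G_a$ has a positive row. Consequently, $\tr G^k>0$ for all $k\ge1$, and there is an irreducible nonnegative matrix $X$ of order at most $n$ whose nonzero eigenvalues are those of $G$, with $x$ replaced by $\rho(X)\in(0,x)$.
\end{theorem}

\begin{proof}
We may assume that $\varphi$ is stochastic. By part 4 of Theorem \ref{thm:known}, there is $i\in\mathcal S_a$ with $(-K^{-1}u)_i>0$. Since $R^ku=y^{-k}u$, row $i$ of $-K^{-1}R^k$ is nonzero for every $k$. This row contains the expected numbers of visits to the states of level $k$, starting from $(0,i)$, before level $-1$ is reached \cite{lr}. Hence some path leads from $(0,i)$ to level $k$ and avoids level $-1$. On the other hand, $x^{-k}G^k$ converges to $hv^T$ for some $h>0$, so that for large $k$ every row of $G^{k+1}$ is positive on $\mathcal S_a$. By concatenating paths we find $G_{ij}>0$ for all $j\in\mathcal S_a$.

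In particular, $\tr G^k\ge(G_{ii})^k>0$. To obtain $X$, subtract from row $i$ of $G_a$ a small positive multiple of the left Perron vector of $G_a$, and apply Brauer's theorem to the transpose.
\end{proof}

The room gained in this way is used to couple a downward and an upward process.

\begin{theorem}\label{thm:glue}
Let $0<x'\le y'$, and let $X$ and $Y$ be irreducible nonnegative matrices of orders $n_1$ and $n_2$, with $0<\rho(X)<x'$ and $0<\rho(Y)<1/y'$. Then there is a QBD function of order $n_1+n_2$, with Perron pair $(x',y')$, for which the nonzero non-Perron eigenvalues of $G$ and $R$ are those of $X$ and $Y$, respectively.
\end{theorem}

\begin{proof}
Let $u_X,v_X$ and $u_Y,v_Y$ be positive right and left Perron vectors, with $v_X^Tu_X=v_Y^Tu_Y=1$. Take $\theta<1$ close to 1. By adding positive multiples of $u_Xv_X^T$ and $u_Yv_Y^T$, we may assume that $X$ and $Y$ are positive, with $\rho(X)=\theta x'$ and $\rho(Y)=\theta/y'$. Define
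\[
A(z)=\begin{bmatrix}z^{-1}X&\beta u_Xv_Y^T\\ \beta u_Yv_X^T&zY\end{bmatrix},
\qquad \beta=\sqrt{(1-\theta)(1-\theta\eta')} .
\]
Assumption \ref{a:irr} holds, as all four blocks are positive for $z>0$. With $c(z)=(1-\theta x'/z)(1-\theta z/y')$, a Schur complement gives
\[
\det(I-A(z))=\det(I-z^{-1}X)\det(I-zY)\,\frac{c(z)-\beta^2}{c(z)},
\]
and $c(z)-\beta^2=\theta(1-x'/z)(1-z/y')$. For $t\in\{x',y'\}$, the positive vector with blocks $\beta u_X$ and $(1-\theta x'/t)u_Y$ is fixed by $A(t)$. By Theorem \ref{thm:crit}, the Perron pair is $(x',y')$. The remaining roots coming from $X$ have modulus less than $x'$, and those coming from $Y$ have modulus greater than $y'$. This completes the proof.
\end{proof}

\begin{theorem}\label{thm:2n}
A QBD function of order $n$ with Perron pair $(x,y)$ has a nonnegative shift of order at most $2n$ to every pair $(x',y')$ with $x\le x'\le y'\le y$.
\end{theorem}

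\begin{proof}
Apply Theorem \ref{thm:row} to $\varphi(z)$ and to $\varphi(z^{-1})$, and couple the two resulting matrices by means of Theorem \ref{thm:glue}.
\end{proof}

The same tools describe all the possible roots of a QBD. Call a finite list of nonzero complex numbers \emph{admissible} if it is closed under conjugation, if its first element is positive and exceeds the moduli of the others, and if the sum of the $k$th powers of its elements is positive for every $k\ge1$. By the theorem of Boyle and Handelman \cite{bh}, every admissible list is the nonzero spectrum of a primitive matrix; see \cite{laffey} for a constructive version.

\begin{theorem}\label{thm:inverse}
Two lists $(\lambda_1,\lambda_2,\dots)$ and $(\mu_1,\mu_2,\dots)$ are the nonzero spectra of the matrices $G$ and $R$ of a stochastic QBD function, of some order, if and only if both are admissible and $\max(\lambda_1,\mu_1)=1$.
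\end{theorem}

\begin{proof}
The conditions are necessary by Theorems \ref{thm:known} and \ref{thm:row}, applied to $\varphi(z)$ and $\varphi(z^{-1})$, and because $1\in\{x,y\}$.

Conversely, an admissible list remains admissible if its first element is slightly decreased. Indeed, the power sums of large index stay positive by strict dominance, uniformly in the perturbation, and the finitely many others stay positive by continuity. Realize the two modified lists by primitive matrices $X$ and $Y$, and apply Theorem \ref{thm:glue} with $x'=\lambda_1$ and $y'=1/\mu_1$. One of the Perron roots equals 1, and we normalize at 1.
\end{proof}

Thus the two spectra are otherwise unrelated, even for null recurrent QBDs.

\subsection{Lower bounds}

All our lower bounds come from one family of nearly periodic QBDs. Fix $0<x\le y$, $n\ge2$ and $0<\theta<1$. Let $C$ be the cyclic permutation matrix of order $n$, let $\omega=\exp(2\pi\mathrm i/n)$, and define
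\[
\varphi_{n,\theta}(z)=(1-\theta)(qz^{-1}C^{-1}+pzC)+\frac\theta n\,w(z)ee^T-I .
\]
The eigenvalues of $\varphi_{n,\theta}(z)+I$ are $w(z)$, with eigenvector $e$, and $(1-\theta)w(\omega^jz)$ for $1\le j<n$. Hence $\varphi_{n,\theta}$ is a QBD function with Perron pair $(x,y)$, and it is stochastic if $1\in\{x,y\}$. Let $x_\theta<x$ and $y_\theta>y$ be the solutions of $(1-\theta)w(z)=1$. The non-Perron eigenvalues of $G$ and $R$ are
\[
x_\theta\omega^j\quad\text{and}\quad y_\theta^{-1}\omega^j,\qquad 1\le j<n,
\]
respectively, and $(x_\theta,y_\theta)\to(x,y)$ as $\theta\to0$. In particular, if $x'<x$ or $y'>y$, then for small $\theta$ there is no nonnegative shift of $\varphi_{n,\theta}$ to $(x',y')$, of any order.

The next result shows that Theorem \ref{thm:same} cannot be improved by rebuilding the blocks.

\begin{theorem}\label{thm:samesharp}
Let $0<x\le y$ and $0<x'\le y'$. Every QBD function with Perron pair $(x,y)$ has a nonnegative shift to $(x',y')$ without additional phases if and only if \eqref{eq:means} holds.
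\end{theorem}

\begin{proof}
Assume \eqref{eq:means}. If $w'=w$ there is nothing to prove. Otherwise $w'>w$ on the positive axis, so that \eqref{eq:in} holds and Theorem \ref{thm:same} applies.

Conversely, let $\wt\varphi$ be a nonnegative shift of $\varphi_{2,\theta}$ of order at most 2. Its order is exactly 2, since $\wt G$ has two nonzero eigenvalues. As $I-\wt A_0\ge-\wt K$, the matrix $I-\wt A_0$ is a nonsingular M-matrix. Hence $L=(I-\wt A_0)^{-1}\wt A_{-1}$ and $H=(I-\wt A_0)^{-1}\wt A_1$ are nonnegative. By part 1 of Theorem \ref{thm:known}, $\det(I-z^{-1}L-zH)$ is a positive multiple of $d'(z)(1+x_\theta/z)(1+z/y_\theta)$. Thus, for some $c>0$,
\[
1-z^{-1}\tr L-z\tr H+\det(z^{-1}L+zH)=c\,(1-w'(z))(1+(1-\theta)w(z)).
\]
The determinant on the left is an even function of $z$. By comparing the odd parts we get
\[
c\,(q'-(1-\theta)q)=\tr L\ge0,\qquad c\,(p'-(1-\theta)p)=\tr H\ge0 .
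\]
Letting $\theta\to0$ yields \eqref{eq:means}.
\end{proof}

For larger orders we need the following inequality, whose proof is given in the Appendix. It says that, with fewer than $2n$ phases, $G$ cannot be very close to having period $n$ unless $R$ is close to having period $n$ as well.

\begin{theorem}\label{thm:tech}
Let $n\ge2$, $0<\eps<1$ and $0<r<s\le1$. Consider a QBD function of order $N<2n$. Assume that the nonzero eigenvalues of $G$ are $1$ and $(1-\eps)\omega^j$, and that those of $R$ are $s$ and $r\omega^j$, for $1\le j<n$. Then
\[
s(s-r)r^{n-1}\le10\,n^5\eps\,\big(4+\log(1/\eps)\big).
\]
\end{theorem}

For pairs satisfying \eqref{eq:in}, let $m_*$ be the least integer such that every QBD function with Perron pair $(x,y)$ has a nonnegative shift to $(x',y')$ with at most $m_*$ additional phases. The shift is not required to be an extension.

\begin{theorem}\label{thm:lower}
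The following properties hold:
\begin{enumerate}
\item if $x=x'\le y'<y$ or $x<x'\le y'=y$, then for every $n\ge2$ there is a QBD function of order $n$, with Perron pair $(x,y)$, all of whose nonnegative shifts to $(x',y')$ have order at least $2n$;
\item if $x<y'<y$ are fixed and $x'$ decreases to $x$, then $\sigma\to\infty$ and
\[
\sigma-O(\log\sigma)\le m_*\le\lceil\sigma\rceil-1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\le x'\le y'<y$, and assume that $\varphi_{n,\theta}$ has a nonnegative shift to $(x',y')$ of order less than $2n$. Its normalization at $x'$ satisfies the hypotheses of Theorem \ref{thm:tech}, with $s=x'/y'$, $r=x'/y_\theta$ and $\eps=\eps_\theta=1-x_\theta/x'$. Since $s(s-r)r^{n-1}\ge r^{n+1}(s/r-1)$, we obtain
\begin{equation}\label{eq:low}
(x/y_\theta)^{n+1}(y/y'-1)\le10\,n^5\eps_\theta\big(4+\log(1/\eps_\theta)\big).
\end{equation}
If $x'=x$, then $\eps_\theta\to0$ as $\theta\to0$, and \eqref{eq:low} fails for small $\theta$. This proves the first case of part 1. The second case follows by replacing $z$ with $z^{-1}$.

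In part 2, set $\eps_0=1-x/x'$. By \eqref{eq:sigma} we have $\sigma\log(1/\eta)=\log(1/\eps_0)+O(1)$. The upper bound follows from Theorem \ref{thm:ext}. Take $n=m_*+2$, so that $n\le\sigma+2$ and $n+m_*<2n$. Then \eqref{eq:low} holds for every $\theta$. Letting $\theta\to0$ and taking logarithms, we find
\[
(m_*+3)\log(1/\eta)\ge\log(1/\eps_0)-O(\log\sigma),
\]
which gives the lower bound.
\end{proof}

No scaling of $z$ is involved in part 1 when $x=x'=1$. The decay rate $\rho(R)$ of a positive recurrent QBD with $n\ge2$ phases can be raised to any value up to 1, all the other finite nonzero roots being unchanged, by passing to a QBD with at most $2n$ phases. For every prescribed increase there are QBDs for which $2n-1$ phases are not enough.

Theorems \ref{thm:ext} and \ref{thm:samesharp} show that $m_*=\lceil\sigma\rceil-1$ for $0<\sigma\le2$. We do not know whether this equality, which is exact for extensions, holds for general shifts when $\sigma>2$.

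\section*{Appendix}

We prove Theorem \ref{thm:tech}. Since $x=1$, we may assume that $\varphi$ and $G$ are stochastic. For $0<t<1$, the function $(I-tzR)K(I-z^{-1}G)$ has the blocks $A_{-1}$, $A_0+(1-t)A_1G$ and $tA_1$, so it is a stochastic QBD function. Its only positive roots are the simple roots $1$ and $1/(ts)$, which therefore form its Perron pair. Hence it satisfies the hypotheses of the theorem with $tr$ and $ts$ in place of $r$ and $s$. For $t=\exp(-1/n)$ we have $t^{n+1}>1/5$. It is thus enough to prove, under the additional hypothesis $s\le\exp(-1/n)$, that
\begin{equation}\label{eq:goal}
s(s-r)r^{n-1}\le2n\lambda,\qquad\text{where }\lambda=n^4\eps\big(4+\log(1/\eps)\big).
\end{equation}
The left side is at most 1, so we may assume that $n\lambda\le1$. In particular $n\eps\le1/n^2$.

We first find $n$ phases on which $G$ is nearly periodic. We then show that $\wh G$ is nearly periodic on the same phases. Finally, we show that the other $N-n$ phases are too few to account for the spectrum of $\wh G$.

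\paragraph{The phases $i_0,\dots,i_{n-1}$.}
Let $Gf=(1-\eps)\omega f$, where $\|f\|_\infty=1$ and one entry of $f$ equals 1. For $j\in\mathbb Z$ define $\delta_j=e-\operatorname{Re}(\omega^{-j}f)$, so that $0\le\delta_j\le2e$. For $k\ge0$ we have $G^k\delta_{j+k}=(1-\eps)^k\delta_j+(1-(1-\eps)^k)e$, whence
\begin{equation}\label{eq:delta}
\tfrac12\delta_j\le G^k\delta_{j+k}\le\delta_j+k\eps e .
\end{equation}
Moreover, if $j\not\equiv l\pmod n$, then
\[
\delta_j+\delta_l\ge(2-|\omega^j+\omega^l|)\,e\ge4\sin^2\Big(\frac\pi{2n}\Big)e\ge\frac4{n^2}\,e .
\]
Let $0\le j<n$. Since $\delta_0$ has a zero entry, \eqref{eq:delta} shows that some entry of $G^j\delta_j$ is at most $j\eps$. As $G^j$ is stochastic, the same is true of $\delta_j$. Hence there is a phase $i_j$ such that
\begin{equation}\label{eq:phases}
(\delta_j)_{i_j}\le n\eps\le\frac1{n^2},\qquad (\delta_l)_{i_j}\ge\frac3{n^2}\quad\text{for }l\not\equiv j\pmod n .
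\end{equation}
In particular, the phases $i_0,\dots,i_{n-1}$ are distinct. Let $\mathcal I$ be the set of these phases.

\paragraph{The diagonal of $\wh G^k$.}
Set $Z=\wh G^{N-n}\sum_{k=0}^{n-1}r^{n-1-k}\wh G^k$. The Cayley--Hamilton theorem gives $Z\wh G=sZ$. Moreover, $\wh G^{N-1}\le Z$ and $\|Z\|_\infty\le n$. For $a=N-1+\lceil n\log(1/\eps)\rceil$ we therefore have
\[
\|\wh G^a\|_\infty\le ns^{a-N+1}\le n\eps,\qquad a\le n\big(2+\log(1/\eps)\big).
\]
Let $k\ge1$ not be a multiple of $n$. Start the doubly infinite QBD at level 0 and stop it at its first visit to level $-a$ or to level $k$. Let $L$ and $H$ be the matrices of the probabilities of stopping in the various phases of level $-a$ and of level $k$, respectively. By the strong Markov property,
\[
G^a=L+HG^{a+k},\qquad \wh G^k=H+L\wh G^{a+k}.
\]
Multiplying the first identity by $\delta_{j+a}$ and using \eqref{eq:delta}, we get $\delta_j+a\eps e\ge\frac12H\delta_{j-k}$. For $i=i_j$, this inequality and \eqref{eq:phases} give $H_{ii}\le n^2(n+a)\eps$. The second identity then yields
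\begin{equation}\label{eq:diag}
(\wh G^k)_{ii}\le n^2(n+a)\eps+n\eps\le\lambda/n,\qquad i\in\mathcal I .
\end{equation}

\paragraph{The remaining phases.}
Let $F$ be the principal submatrix of $\wh G$ obtained by deleting the phases of $\mathcal I$. Its order is $N-n<n$, and we set $\det(I-zF)=1$ if $F$ is empty. Write
\[
\frac{\det(I-zF)}{\det(I-z\wh G)}=\exp\Big(\sum_{k\ge1}\ell_kz^k\Big)=\sum_{k\ge0}b_kz^k,
\qquad \ell_k=\frac{\tr\wh G^k-\tr F^k}k .
\]
The number $k\ell_k$ is the total weight of the closed walks of length $k$, in the graph of $\wh G$, which meet $\mathcal I$. Such a walk meets $\mathcal I$ in at least one of its $k$ positions, so $0\le\ell_k\le\sum_{i\in\mathcal I}(\wh G^k)_{ii}$. By \eqref{eq:diag}, $\ell_k\le\lambda$ if $n$ does not divide $k$. Moreover, $\ell_n\le(\tr\wh G^n)/n\le1$.

We have $b_0=1$ and $kb_k=\sum_{j=1}^kj\ell_jb_{k-j}$, so that $0\le b_k\le\sum_{j=1}^k\ell_jb_{k-j}$. By induction, $b_k\le k\lambda\le1$ for $1\le k<n$. It follows that $b_n\le2$ and
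\begin{equation}\label{eq:up}
b_{n+1}\le\ell_1b_n+(n-2)\lambda+\ell_nb_1+\ell_{n+1}\le(n+2)\lambda\le2n\lambda .
\end{equation}

It remains to bound $b_{n+1}$ from below. Let $c(z)=\sum_kc_kz^k=(1-r^nz^n)\sum_kb_kz^k$. Then $c_k=b_k\ge0$ for $k<n$, and $c_{n+1}\le b_{n+1}$. Since $\det(I-z\wh G)=(1-sz)(1-r^nz^n)/(1-rz)$, we have
\[
\det(I-zF)=\frac{1-sz}{1-rz}\,c(z)=\Big(1-(s-r)\sum_{k\ge1}r^{k-1}z^k\Big)c(z).
\]
The left side has degree less than $n$, hence
\[
c_n=(s-r)\sum_{k=1}^nr^{k-1}c_{n-k}\ge(s-r)r^{n-1}.
\]
Finally, $(1-sz)c(z)=(1-rz)\det(I-zF)$ has degree at most $n$, so that $c_{n+1}=sc_n$. Therefore $b_{n+1}\ge s(s-r)r^{n-1}$. Together with \eqref{eq:up}, this proves \eqref{eq:goal}. \qed

\begin{thebibliography}{99}

\bibitem{book} D.A. Bini, G. Latouche, B. Meini, \emph{Numerical Methods for Structured Markov Chains}, Oxford University Press, 2005.

\bibitem{blm} D.A. Bini, G. Latouche, B. Meini, Shift techniques for Quasi-Birth and Death processes: canonical factorizations and matrix equations, arXiv:1601.07717, 2016.

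\bibitem{bm} D.A. Bini, B. Meini, Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series, arXiv:1512.07118, 2015.

\bibitem{bh} M. Boyle, D. Handelman, The spectra of nonnegative matrices via symbolic dynamics, \emph{Ann. of Math.} 133 (1991), 249--316.

\bibitem{brauer} A. Brauer, Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices, \emph{Duke Math. J.} 19 (1952), 75--91.

\bibitem{fiedler} M. Fiedler, Eigenvalues of nonnegative symmetric matrices, \emph{Linear Algebra Appl.} 9 (1974), 119--142.

\bibitem{hmr} C. He, B. Meini, N.H. Rhee, A shifted cyclic reduction algorithm for quasi-birth-death problems, \emph{SIAM J. Matrix Anal. Appl.} 23 (2001), 673--691.

\bibitem{niep} C.R. Johnson, C. Mariju\'an, P. Paparella, M. Pisonero, The NIEP, arXiv:1703.10992, 2017.

\bibitem{laffey} T.J. Laffey, A constructive version of the Boyle--Handelman theorem on the spectra of nonnegative matrices, arXiv:1005.0929, 2010.

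\bibitem{lr} G. Latouche, V. Ramaswami, \emph{Introduction to Matrix Analytic Methods in Stochastic Modeling}, SIAM, 1999.

\bibitem{lm} X. Li, B. Meini, A block-shifted cyclic reduction algorithm for solving a class of quadratic matrix equations, arXiv:2511.02598, 2025.

\bibitem{smigoc} H. \v Smigoc, The inverse eigenvalue problem for nonnegative matrices, \emph{Linear Algebra Appl.} 393 (2004), 365--374.

\end{thebibliography}

\end{document}
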